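# Cooperative estimation under nonlinear consensus: parametric rates from Gaussian autoregressive records of fixed length

Claude

*Autonomous unpublished manuscript*

**Keywords:** Estimation algorithms; Collaborative systems; Recursive least squares; Nonlinear consensus; Sampled-data systems

## Abstract

A cloud receives the Recursive Least-Squares (RLS) outputs of $N$ devices whose parameters differ, but share the value of a known analytic map. We ask when this value can be learned with error of order $N^{-1/2}$ while the length of each record stays fixed. The devices are stable autoregressive systems, initially at rest, with parameters in a known compact convex set. Their noises and inputs are Gaussian with known covariance.

For a scalar constraint transversal to the parameter range, the answer depends on a bounded complex region defined by a small-gain inequality. The rate is impossible for every record length unless the constraint extends holomorphically to the region where the inequality is strict. It is attained, in the sense of testing and for a finite record length, if the constraint extends past the region where the inequality is non-strict.

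For single-input single-output ARX models whose poles satisfy $\prod_i(1+\lambda_i)/2>1/\sqrt2$, every well-defined rational function of the continuous-time coefficients can be estimated with mean square error $O(1/N)$ from records of a fixed length. The constant $1/\sqrt2$ cannot be lowered for any model order. For multivalued maps such as matrix logarithms, a second estimator attains $N^{-1/2+o(1)}$ without this condition, provided that a positive fraction of the fleet lies in a compact set that avoids an exceptional null set.

## 1. Introduction

Mass-produced devices are often connected to a common computing resource. They share some physical properties, while others vary from unit to unit. Each device may stay in a given configuration only briefly, but the number of devices can be very large. It is thus natural to ask whether many short records can replace a long one.

Breschi, Bemporad, and Kolmanovsky (2020) model this situation by a consensus constraint $F(\theta_n)=g$ and by range constraints on the local parameters $\theta_n$. Each device runs a standard RLS estimator, and the cloud fuses the results by the Alternating Direction Method of Multipliers (ADMM). The map $F$ is allowed to be nonlinear because physical quantities are seldom linear in the regression coefficients. In their vehicle example the drag coefficient is a ratio of two coefficients, and its error is reported as a function of the fleet size. With exact sampling in place of an Euler discretization, logarithms of the poles appear as well. Their analysis covers linear maps and leaves the nonlinear case open.

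When $N$ grows and the record length $T$ is fixed, solving the least-squares problem exactly is not enough. Every device brings new unknowns, and the resulting bias does not in general average out (Amemiya & Fuller, 1988; Neyman & Scott, 1948; Nickell, 1981). Existing remedies fall into three groups.

- *Bias corrections* require $T\to\infty$ (Hahn & Newey, 2004). This remains so when the residual bias is exponentially small in $T$ (Beyhum, Dhaene, Pakel, & Weidner, 2026).
- *Errors-in-variables methods* apply when each local estimate is Gaussian with a fixed covariance. Unbiased estimation is then tied to entire functions (Stefanski, 1989). The rate $N^{-1/2}$ is reached when a weighted version of the nonlinearity is as smooth as the Gaussian density, and slower rates are obtained otherwise (Butucea & Taupin, 2008; Taupin, 2001).
- *Fixed-$T$ panel methods* use exact moment conditions when these exist (Bonhomme, 2012). For random-coefficient autoregressions, see Pesaran and Yang (2024) and Tang and Yu (2026). Under conditional mean restrictions alone, even the average coefficient is only partially identified (Lee, 2026).

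To our knowledge, none of these results determines which nonlinear constraints admit the rate $N^{-1/2}$ for a fleet of dynamical systems. We address this question for stable Gaussian autoregressive models with known noise covariance.

The Gram matrix of an autoregression is random and unbounded. We show that, as a consequence, every function that is holomorphic near a certain *bounded* set has a finite-variance estimator that is unbiased up to a positive weight (Lemma 2). This gives an estimator with mean square error $O(1/N)$ (Theorem 1). For scalar transversal constraints we prove a converse, in which the non-strict inequality that defines the set becomes strict (Theorem 2). For physical parameters of ARX models, the two results yield a sampling condition with a sharp constant (Theorem 3). Finally, we obtain a polynomial rate for every analytic map, and a nearly parametric rate for multivalued maps and non-exceptional fleets (Theorem 4).

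The proofs borrow several ideas. Linnik (1968) combined Laplace transforms with Cartan's theorems to eliminate nuisance parameters in exponential families. Adding shift-invariant quadratic forms by concatenating signals is due to Megretski and Treil (1993). The converse follows the convex-hull testing method, as in Donoho and Liu (1991). Algorithm 2 fits a mixing measure (Kiefer & Wolfowitz, 1956) by projecting estimated moments (Wu & Yang, 2020). Its analysis uses weights on covering spaces of the kind found in Napier (1990).

Section 2 states the problem. Section 3 treats the parametric rate, and Section 4 treats multivalued maps. Section 5 concludes, and the longer proofs are in the appendices.

**Notation.** A prime denotes transposition without conjugation, and $|\cdot|$ is the Euclidean norm. The space $\ell^2$ consists of real square-summable signals indexed by $t\ge1$, with norm $\|\cdot\|$. Finite signals are padded with zeros, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. A function is holomorphic *near* a set if it is holomorphic on an open set containing it. The positive constants $c,C$ may change from line to line. They never depend on $N$ or on the individual parameters of the devices.

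## 2. Problem statement

Let $w_n(t)\in\mathbb R^m$ collect the outputs and inputs of device $n=1,\dots,N$, and let

$$w_n(t)=\sum_{i=1}^pA_i(\theta_n)\,w_n(t-i)+e_n(t),\qquad t=1,\dots,T, \tag{1}$$

with $w_n(t)=0$ for $t\le0$. The map $\theta\mapsto(A_1(\theta),\dots,A_p(\theta))$ on $\mathbb R^d$ is known, real, affine and injective. We extend it to $\mathbb C^d$ and set

$$\mathcal A_\theta(z)=I-\sum_{i=1}^pA_i(\theta)z^i,$$

where $z$ acts on signals as the unit delay. A point $\theta\in\mathbb C^d$ is *stable* if $\det\mathcal A_\theta(z)\ne0$ for $|z|\le1$. The following assumption holds throughout.

**Assumption 1.** The vectors $e_n(t)\sim\mathcal N(0,I)$ are independent over $n$ and $t$. The parameters $\theta_n$ are deterministic and lie in a known compact convex set $\mathcal C\subset\mathbb R^d$ of stable points, with nonempty interior. They satisfy

$$F(\theta_n)=g^o,\qquad n=1,\dots,N, \tag{2}$$

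where $g^o\in\mathbb R^{n_g}$ is unknown and $F$ is known and real analytic near $\mathcal C$. □

A known nonsingular noise covariance reduces to the identity by a change of coordinates. White Gaussian inputs correspond to zero rows of the $A_i$. Thus (1) includes ARX models, and state-space models with measured state, driven by such inputs.

We call any $(\theta_1,\dots,\theta_N)$ satisfying Assumption 1 a *fleet* with value $g^o$. The level sets of the constraint are

$$\mathcal M_g=\{\theta\in\mathcal C:F(\theta)=g\}.$$

Model (1) is a linear regression $y_n(t)=X_n(t)'\theta_n+e_n(t)$. Each device runs RLS from a known initialization and transmits its *report*, namely the estimate $\hat\theta_n^{rls}(T)$ and the inverse regularized Gram matrix $\phi_n(T)$. The report determines $\sum_tX_n(t)y_n(t)$ and $\sum_tX_n(t)X_n(t)'$, so it is sufficient for $\theta_n$.

Our goal is to estimate $g^o$ as $N\to\infty$ with $T$ fixed. The estimators use only the reports. The impossibility results also cover procedures that use the raw records.

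## 3. Consensus constraints with a parametric rate

For $w\in\ell^2$, $\theta\in\mathbb C^d$ and a nonempty compact set $\mathcal M\subseteq\mathcal C$, define the prediction-error costs

$$J_\theta(w)=\sum_{t\ge1}(\mathcal A_\theta w)(t)'(\mathcal A_\theta w)(t),\qquad J_{\mathcal M}(w)=\min_{\vartheta\in\mathcal M}J_\vartheta(w).$$

A superscript $T$ indicates that the sums stop at $t=T$. For real $\theta$, the density of a record is

$$p_\theta(w)=(2\pi)^{-mT/2}\exp\big(-J^T_\theta(w)/2\big). \tag{3}$$

Introduce the margin

$$\sigma(\theta)=\inf_{\|w\|=1}\big[2\operatorname{Re}J_\theta(w)-J_{\mathcal M}(w)\big],$$

which is continuous in $\theta$, and the two regions

$$\begin{aligned}\mathcal D(\mathcal M)&=\{\theta\in\mathbb C^d:\operatorname{Re}\theta\text{ is stable},\ \sigma(\theta)>0\},\\ \mathcal K(\mathcal M)&=\{\theta\in\mathbb C^d:\operatorname{Re}\theta\text{ is stable},\ \sigma(\theta)\ge0\}.\end{aligned}\tag{4}$$

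Both regions grow with $\mathcal M$, and neither depends on $T$.

To interpret them, write $\xi=\operatorname{Re}\theta$ and $\mathcal A_\theta=\mathcal A_\xi+\mathrm i\mathcal B_\theta$, where $\mathcal B_\theta$ has real coefficients. Then

$$\operatorname{Re}J_\theta(w)=\|\mathcal A_\xi w\|^2-\|\mathcal B_\theta w\|^2.$$

For stable $\xi$, membership of $\theta$ in $\mathcal D(\{\vartheta\})$ is therefore the small-gain condition

$$\left\|\begin{bmatrix}\mathcal A_\vartheta/\sqrt2\\ \mathcal B_\theta\end{bmatrix}\mathcal A_\xi^{-1}\right\|_\infty<1. \tag{5}$$

**Lemma 1.** *The set $\mathcal D(\mathcal M)$ is open and contains $\mathcal M$. The set $\mathcal K(\mathcal M)$ is compact and consists of stable points.*

**Proof.** Stability and compactness of $\mathcal M$ give $J_{\mathcal M}(w)\ge2c\|w\|^2$. Hence $\sigma\ge2c$ on $\mathcal M$, and the first claim follows.

For $\theta\in\mathcal K(\mathcal M)$,

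$$\|\mathcal A_\xi w\|^2\ge\|\mathcal B_\theta w\|^2+c\|w\|^2. \tag{6}$$

Thus $\|\mathcal A_\xi^{-1}\|_\infty\le c^{-1/2}$. This bound is preserved under limits, so $\mathcal K(\mathcal M)$ is closed. It also bounds the Taylor coefficients of $\mathcal A_\xi^{-1}$. Since the $A_i(\xi)$ are polynomials in those coefficients, $\xi$ is bounded. By (6), so is $\operatorname{Im}\theta$.

Finally, (6) gives $\|\mathcal B_\theta\mathcal A_\xi^{-1}\|_\infty<1$. Hence $\mathcal A_\theta=(I+\mathrm i\mathcal B_\theta\mathcal A_\xi^{-1})\mathcal A_\xi$ is invertible for $|z|\le1$. □

All the estimators in the paper rest on the next lemma.

**Lemma 2.** *Let $\mathcal U\supset\mathcal K(\mathcal M)$ be open. There is $T_0$ such that, for every $T\ge T_0$, there are a continuous weight $W:\mathcal M\to(0,1]$ and a constant $C$ with the following property. For every bounded holomorphic function $h$ on $\mathcal U$, some function $\psi_h$ of the report satisfies*

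$$\mathbb E_\theta\psi_h=W(\theta)h(\theta),\qquad \mathbb E_\theta|\psi_h|^2\le C\sup_{\mathcal U}|h|^2,\qquad\theta\in\mathcal M. \tag{7}$$

**Proof.** See Appendix A. □

If $h$ is real on $\mathcal M$, we take $\psi_h$ real by discarding its imaginary part. Vector-valued functions are treated componentwise.

Suppose now that $F=F_1/F_0$ with scalar $F_0$. Then $F_1-g^oF_0$ vanishes at every device, so the weight in (7) causes no bias in the corresponding estimating equation. This leads to Algorithm 1.

---

**Algorithm 1** Ratio fusion of RLS reports

*Node-level computations*

1. Each node runs RLS for $t=1,\dots,T$ and transmits its report.

*Cloud-level computations*

1. Compute the averages $S_0$ and $S_1$ of $\psi_{F_0}$ and $\psi_{F_1}$ over the $N$ reports.
2. If $S_0>0$, let $\hat g$ be the projection of $S_1/S_0$ onto the convex hull of $F(\mathcal C)$. Otherwise, let $\hat g$ be a fixed point of $F(\mathcal C)$.

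---

### 3.1. Convergence analysis

**Theorem 1.** *Suppose that $F=F_1/F_0$ on $\mathcal C$, where $F_0$ and $F_1$ are holomorphic near $\mathcal K(\mathcal C)$ and $F_0>0$ on $\mathcal C$. There is $T_0$ such that, for every fixed $T\ge T_0$, Algorithm 1 satisfies*

$$\mathbb E|\hat g-g^o|^2\le C/N$$

*for all $N$ and all fleets.*

**Proof.** Apply Lemma 2 with $\mathcal M=\mathcal C$ and a neighborhood $\mathcal U$ on which $F_0$ and $F_1$ are bounded. By (2) and (7), $S_1-g^oS_0$ has zero mean and second moment at most $C/N$. Moreover, $\mathbb ES_0\ge2c$ and $\operatorname{Var}S_0\le C/N$, so $\mathbb P(S_0<c)\le C/N$.

On the event $S_0\ge c$, the error is at most $|S_1-g^oS_0|/c$. On its complement, the error is bounded by the diameter of $F(\mathcal C)$. □

Theorem 1 covers every rational map whose denominator does not vanish on $\mathcal C$. We now show that the regions (4) belong to the problem and not only to this estimator.

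We say that a value $g$ is *resolved with record length $T$* if there is $C_0$ such that, for all large $N$, some test has error probability at most $1/4$ under each of the following hypotheses:

- the data come from a fleet with $g^o=g$;
- the data come from a fleet with $|g^o-g|\ge C_0/\sqrt N$.

By Chebyshev's inequality, an estimator with uniform mean square error $O(1/N)$ resolves every value.

**Assumption 2.** The map $F$ is scalar and $\mathcal M_g\ne\emptyset$. For each $\theta\in\mathcal M_g$, the function $\vartheta\mapsto\nabla F(\theta)'(\vartheta-\theta)$ takes both signs on $\mathcal C$. □

This says that the level set is smooth and meets the boundary of $\mathcal C$ transversally.

We say that the constraint *extends to* an open set $\mathcal U\supset\mathcal M_g$ if, for every $\theta_0\in\mathcal M_g$, some holomorphic function $h$ on $\mathcal U$ vanishes on $\mathcal M_g$ and has $\nabla h(\theta_0)\ne0$.

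**Theorem 2.** *Let Assumption 2 hold.*

*(i) If the constraint extends to a neighborhood of $\mathcal K(\mathcal M_g)$, then $g$ is resolved with every sufficiently large record length.*

*(ii) If $g$ is resolved with some record length, then the constraint extends to $\mathcal D(\mathcal M_g)$.*

**Proof.** See Appendix B. □

### 3.2. Example 1: physical parameters of ARX models

Consider

$$y(t)=\sum_{i=1}^pa_iy(t-i)+\sum_{i=1}^pb_iu(t-i)+e(t), \tag{8}$$

where $u$ and $e$ are independent white Gaussian sequences, scaled to unit variance. This is (1) with $w=(y,u)$ and $\theta=(a_1,\dots,a_p,b_1,\dots,b_p)$. The poles $\lambda_i$ are defined by $1-\sum_ia_iz^i=\prod_i(1-\lambda_iz)$.

Let $(A_d,b_d,c_d)$ be a companion realization of the transfer function from $u$ to $y$. If $\theta$ is stable and no pole lies in $(-\infty,0]$, this transfer function is the zero-order-hold sampling, with period $T_s$, of

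$$G_c(s)=c_d'(sI-A_c)^{-1}b_c,\qquad A_c=T_s^{-1}\log A_d,\qquad b_c=(A_d-I)^{-1}A_cb_d. \tag{9}$$

Here $\log$ is the principal logarithm. The *continuous-time coefficients* are those of the polynomials $\det(sI-A_c)$ and $\det(sI-A_c)G_c(s)$.

**Theorem 3.** *Let $p\ge1$.*

*(i) Suppose that*

$$\prod_{i=1}^p\frac{1+\lambda_i}{2}>\frac1{\sqrt2}\qquad\text{on }\mathcal C. \tag{10}$$

*Let $F$ be any real rational map of the continuous-time coefficients whose denominator does not vanish on $\mathcal C$. Then the conclusion of Theorem 1 holds.*

*(ii) For every $\kappa<1/\sqrt2$ there is a ball $\mathcal C$, on which (9) is defined and the product in (10) exceeds $\kappa$, with the following property. If $F$ is the high-frequency gain $\lim_{s\to\infty}sG_c(s)$, then no estimator has uniform mean square error $O(1/N)$, whatever the fixed record length.*

**Proof.** (i) Let $\theta\in\mathcal K(\mathcal C)$ have poles $\lambda_i$. Take $u=0$ and $y(t)=(-1)^t$ for $t\le K$. As $K\to\infty$, the ratio $J_\theta(w)/K$ tends to $\prod_i(1+\lambda_i)^2$, uniformly on bounded sets of parameters. The inequality $\sigma(\theta)\ge0$ and (10) therefore give

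$$2\prod_i|1+\lambda_i|^2>4^p/2,\qquad\text{that is,}\qquad\prod_i|1+\lambda_i|>2^{p-1}.$$

By Lemma 1, all $|\lambda_i|<1$, so each factor is less than 2. Hence each factor exceeds 1, and no pole lies in $(-\infty,0]$.

The matrices in (9) are thus holomorphic near $\mathcal K(\mathcal C)$. So are the numerator and the denominator of $F$. The denominator has constant sign on $\mathcal C$, and Theorem 1 applies.

(ii) Normalize $T_s=1$. Choose $0<a_0<\sqrt2-1$ and $0<\lambda<1$ such that

$$\frac{1+a_0}2\Big(\frac{1+\lambda}2\Big)^{p-1}>\kappa.$$

Define an affine family $\theta(a,b)$ by

$$1-\sum_ia_iz^i=(1-az)(1-\lambda z)^{p-1},\qquad\sum_ib_iz^i=bz(1-\lambda z)^{p-1}.$$

Its transfer function is $bz/(1-az)$, so $F(\theta(a,b))=b\log a/(a-1)$.

For $g>0$, let $b(a)=g(a-1)/\log a$, with $b(0)=0$, and put $\theta_0=\theta(a_0,b(a_0))$. Along the arc $\theta=\theta(a,b(a))$, $0\le a\le a_0$,

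$$\mathcal A_{\theta_0}\mathcal A_\theta^{-1}=\begin{bmatrix}\dfrac{1-a_0z}{1-az}&O(g)\\[2mm]0&1\end{bmatrix},\qquad\left\|\frac{1-a_0z}{1-az}\right\|_\infty=\frac{1+a_0}{1+a}\le1+a_0<\sqrt2.$$

Fix $g$ small. By (5), the whole arc, including its endpoint $\theta(0,0)$, lies in $\mathcal D(\{\theta_0\})$. Let $\mathcal C$ be a ball centered at $\theta_0$, small enough for Assumptions 1 and 2 to hold. Then the arc lies in $\mathcal D(\mathcal M_g)$.

Let $h$ be holomorphic on $\mathcal D(\mathcal M_g)$ and vanish on $\mathcal M_g$, and put $H(a,b)=h(\theta(a,b))$. By analyticity, $H(a,b(a))=0$ for $0<a\le a_0$.

Suppose that $H$ is not identically zero near the origin. Then $H=a^jH_1$ there, with $H_1(0,\cdot)\not\equiv0$. For some integer $l$ and all small $a>0$,

$$|H_1(a,b(a))|\ge c|\log a|^{-l}-Ca>0,$$

which is a contradiction. Hence $H$ vanishes near the origin, and so on a connected neighborhood of the arc.

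In particular, $\partial_bH(a_0,b(a_0))=0$. Now $\nabla h(\theta_0)$ is a multiple of $\nabla F(\theta_0)$, and $\partial_bF(\theta(a,b))\neq0$. Therefore $\nabla h(\theta_0)=0$, and the constraint does not extend to $\mathcal D(\mathcal M_g)$. By Theorem 2(ii), $g$ is not resolved with any record length. □

**Remark 1.** For a first-order system with time constant $\tau$, condition (10) reads

$$T_s<\tau\log(1+\sqrt2)\approx0.88\,\tau.$$

For a vehicle with linear drag, the gain in part (ii) is the inverse of the mass. For any order, with continuous-time poles $s_i$, condition (10) holds if $T_s\sum_i|s_i|<2-\sqrt2$. This follows from $|1+e^{s_iT_s}|\ge2-|s_i|T_s$. ■

**Remark 2.** The dynamics are essential to part (i). Suppose that the reports were $\mathcal N(\theta_n,\Sigma)$ with a fixed $\Sigma\succ0$, as they are for deterministic regressors. Appendix B.2 would then apply with $\mathbb C^d$ in place of $\mathcal D(\mathcal M_g)$. The argument of part (ii) would exclude the rate $N^{-1/2}$ for the first-order gain at every sampling period. ■

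## 4. Multivalued consensus constraints

When the constraint does not extend, little may be lost. Fix $r_0$ such that

$$\mathcal U=\{\theta\in\mathbb C^d:\max_i|\theta_i|<r_0\}\supset\mathcal K(\mathcal C).$$

Let $T_0$, $W$ and $\psi_\alpha=\psi_{\theta^\alpha}$ be given by Lemma 2 for $\mathcal M=\mathcal C$, where $\alpha$ is a multi-index. None of these depends on $F$. The averages of the $\psi_\alpha$ estimate the moments of the measure

$$\mu=\frac1N\sum_{n=1}^NW(\theta_n)\,\delta_{\theta_n}, \tag{11}$$

which is supported on $\mathcal M_{g^o}$. Algorithm 2 looks for a level set that carries a measure with these moments.

---

**Algorithm 2** Moment fusion of RLS reports

*Node-level computations*

1. Each node runs RLS for $t=1,\dots,T$ and transmits its report.

*Cloud-level computations*

1. For each $\alpha$ of total degree $|\alpha|\le\log N$, compute the average $S_\alpha$ of $\psi_\alpha$ over the reports.
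2. Choose $\hat g\in F(\mathcal C)$ and a nonnegative measure $\hat\mu$ on $\mathcal M_{\hat g}$, of mass at most one, that minimize
$$\sum_{|\alpha|\le\log N}(2r_0)^{-2|\alpha|}\Big|S_\alpha-\int\theta^\alpha\,d\hat\mu\Big|^2.$$

---

A minimizer exists by compactness, and we use a measurable choice. The sharper of our two guarantees needs the following assumption.

**Assumption 3.** Each component of $F$ has a nonzero gradient on $\mathcal C$. It equals a ratio $F_1/F_0$ of functions holomorphic near $\mathcal C$, with $F_0\ne0$ on $\mathcal C$. For some polynomial $\Delta$ without zeros on $\mathcal C$, both $F_0$ and $F_1$ can be continued analytically along every path in $\{\Delta\ne0\}\subset\mathbb C^d$. □

Continuation along a loop $\gamma$ gives branches $F_0^\gamma,F_1^\gamma$ near $\mathcal C$, of which there are countably many. Let $\mathcal E\subset\mathcal C$ be the union, over components and loops, of the zero sets of those functions

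$$F_1^\gamma F_0-F_0^\gamma F_1 \tag{12}$$

that are not identically zero. Thus $\mathcal E$ contains the points at which a different branch takes the same value as the original one. It has Lebesgue measure zero.

**Theorem 4.** *Fix $T\ge T_0$, and let $\hat g$ be given by Algorithm 2.*

*(i) For every real analytic $F$ there is $\nu>0$ such that $\mathbb P(|\hat g-g^o|\le N^{-\nu})\to1$, uniformly over all fleets.*

*(ii) Let Assumption 3 hold. Fix $g^o$, a compact set $\mathcal S\subseteq\mathcal M_{g^o}\setminus\mathcal E$ and $\beta>0$. For every $\eta>0$,*

$$\mathbb P\big(|\hat g-g^o|\le N^{-1/2+\eta}\big)\to1,$$

*uniformly over the fleets with value $g^o$ that have at least $\beta N$ parameters in $\mathcal S$.*

**Proof.** See Appendix C. □

**Remark 3.** The algorithm does not use $\Delta$, $\mathcal S$, $\beta$ or $\eta$. By inner regularity and the law of large numbers, the rate in (ii) also holds for parameters drawn independently from any fixed law on $\mathcal M_{g^o}$ that is not concentrated on $\mathcal E$. ■

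### 4.1. Example 2: sampled state-space models

Let $x(t+1)=Ax(t)+Bu(t)+e(t)$, with measured state, white Gaussian input and $\theta=(A,B)$. Suppose that the eigenvalues of $A$ are simple and avoid $(-\infty,0]$ on $\mathcal C$. The continuous-time matrices are

$$A_c=T_s^{-1}\log A,\qquad B_c=(A-I)^{-1}A_cB.$$

Let $\Delta$ be the product of $\det A$, $\det(A-I)$ and the discriminant of the characteristic polynomial of $A$. The eigenvalues, their logarithms and the spectral projectors all continue along every path in $\{\Delta\neq0\}$. Hence Assumption 3 holds for every real rational function of $(A_c,B_c)$ whose denominator and gradient do not vanish on $\mathcal C$. The other branches are the aliases of the continuous-time model.

For the first-order gain $F=b\log a/(a-1)$, the functions (12) are $2\pi\mathrm ik\,b(a-1)$ with $k\in\mathbb Z$. So $\mathcal E$ is empty if $b\ne0$ on $\mathcal C$. In the counterexample of Theorem 3(ii) with $p=1$ and a small enough ball, the rate $N^{-1/2}$ is therefore unattainable, while $N^{-1/2+\eta}$ is attained at each value for every $\eta>0$.

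## 5. Conclusion

For Gaussian autoregressive fleets and scalar transversal constraints, a small-gain inequality determines whether records of fixed length give the rate $N^{-1/2}$, up to the case of equality. For physical parameters of ARX models, it yields the sampling condition (10), whose constant is sharp. Multivalued constraints cost only a factor $N^{o(1)}$ on non-exceptional fleets.

These results concern attainable rates. The record length $T_0$ and the constants are not explicit, and the statistics of Lemma 2 give large weights to rare records. We therefore make no claim about moderate fleet sizes, nor about the convergence of the nonlinear ADMM iteration. Statistics with small variance, unknown noise covariances and bounded inputs remain open.

## Appendix A. Proof of Lemma 2

We write $h$, up to a positive factor, as a superposition of exponentials of prediction-error costs. We then construct a statistic for each exponential.

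### A.1. Autocovariances

For a finitely supported signal $w$, let $R_k(w)=\sum_tw(t+k)w(t)'$. The tuple $R(w)=(R_0,\dots,R_p)$ lies in the real vector space $\mathbb V$ of tuples of $m\times m$ matrices whose first entry is symmetric.

Let $C_k(\theta)$ be the coefficient of $z^k$ in $\mathcal A_\theta(1/z)'\mathcal A_\theta(z)$. Expanding the cost gives $J_\theta(w)=\Lambda_\theta(R(w))$, where

$$\Lambda_\theta(R)=\operatorname{tr}(C_0R_0)+2\sum_{k=1}^p\operatorname{tr}(C_kR_k').$$

We need two facts.

*The map $\theta\mapsto\Lambda_\theta$ is an injective immersion on the stable set.* If $\Lambda_\theta=\Lambda_\vartheta$, then

$$\mathcal A_\theta(z)\mathcal A_\vartheta(z)^{-1}=[\mathcal A_\theta(1/z)']^{-1}\mathcal A_\vartheta(1/z)'.$$

The left side has no pole in $|z|\le1$, and the right side has none in $1\le|z|\le\infty$. Both are therefore constant, and evaluation at $z=0$ gives $I$. Hence $\theta=\vartheta$. Likewise, a tangent direction with $\dot\Lambda=0$ makes $\dot{\mathcal A}\mathcal A_\theta^{-1}$ constant, and its value at $z=0$ is zero.

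*The map $R$ is a submersion at some signal $w_0$ of length $T_1=m(2p+1)$.* Let $w_0$ equal the $j$th unit vector $\mathbf e_j$ at time $t_j=1+(j-1)(2p+1)$, for $j=1,\dots,m$, and zero elsewhere. For $0\le k\le p$, perturb $w_0(t_j+k)$ by a vector $v$. To first order, this changes only $R_k$. The change is $v\mathbf e_j'$ if $k\ge1$, and $v\mathbf e_j'+\mathbf e_jv'$ if $k=0$. These changes span $\mathbb V$. In particular, the values of $R$ span $\mathbb V$.

### A.2. A Laplace representation

By Lemma 1, we may shrink $\mathcal U$ so that it is bounded and both $\theta$ and $\operatorname{Re}\theta$ are stable on its closure. Then $\sigma<0$ on $\partial\mathcal U$.

For nonzero finitely supported signals $w_1,\dots,w_k$, put

$$\zeta_j(\theta)=\tfrac12J_\theta(w_j)-\tfrac14J_{\mathcal M}(w_j).$$

Finitely supported signals are dense in $\ell^2$, and $\partial\mathcal U$ is compact. So we can choose these signals, and $\epsilon>0$, such that every $\theta\in\partial\mathcal U$ has $\operatorname{Re}\zeta_j(\theta)<-3\epsilon$ for some $j$. Add signals until the $R(w_j)$ span $\mathbb V$. By A.1, $\zeta=(\zeta_1,\dots,\zeta_k)$ is then an injective immersion on $\mathcal U$.

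Choose $Z>\max_j\sup_{\mathcal U}|\zeta_j|$, and let

$$\Omega=\{s\in\mathbb C\cup\{\infty\}:\operatorname{Re}s>-2\epsilon\ \text{ or }\ |s|>Z\}.$$

This is a proper subdomain of the Riemann sphere, so $\Omega^k$ is a Stein manifold. Let $\mathcal P=\{\theta\in\mathcal U:\zeta(\theta)\in\Omega^k\}$. No point of $\partial\mathcal U$ is mapped into $\Omega^k$. Therefore $\zeta:\mathcal P\to\Omega^k$ is proper, and it embeds $\mathcal P$ as a closed submanifold. Also $\mathcal M\subset\mathcal P$, because every $\zeta_j$ is positive on $\mathcal M$.

By Cartan's extension theorem, a holomorphic function on a closed submanifold of a Stein manifold extends holomorphically to the whole manifold (Hörmander, 1990, Chapter VII). Thus $h=G\circ\zeta$ on $\mathcal P$, with $G$ holomorphic on $\Omega^k$. The set $(\{\operatorname{Re}s\ge-\epsilon\}\cup\{\infty\})^k$ is compact in $\Omega^k$. By the open mapping theorem for Fréchet spaces, $G$ can be chosen with $|G|\le C\sup_{\mathcal U}|h|$ on this set, where $C$ does not depend on $h$.

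Let $\tilde G(s)=G(s)\prod_j(s_j+1+\epsilon)^{-2}$. For $\tau\in\mathbb R_+^k$, define

$$\omega(\tau)=(2\pi\mathrm i)^{-k}\int_{\operatorname{Re}s_1=\dots=\operatorname{Re}s_k=-\epsilon}\tilde G(s)e^{\tau's}\,ds.$$

The integral converges absolutely, and

$$|\omega(\tau)|\le Ce^{-\epsilon\sum_j\tau_j}\sup_{\mathcal U}|h|. \tag{A.1}$$

By Fubini's theorem and Cauchy's formula, $\tilde G(s)=\int_{\mathbb R_+^k}\omega(\tau)e^{-\tau's}d\tau$ whenever all $\operatorname{Re}s_j>-\epsilon$.

Put $R_\tau=\sum_j\tau_jR(w_j)$ and $M_\tau=\sum_j\tau_jJ_{\mathcal M}(w_j)$. For $\theta\in\mathcal M$ we obtain

$$W_1(\theta)h(\theta)=\int_{\mathbb R_+^k}\omega(\tau)\,e^{M_\tau/4}\,e^{-\Lambda_\theta(R_\tau)/2}\,d\tau,\qquad \Lambda_\theta(R_\tau)\ge M_\tau, \tag{A.2}$$

where $W_1=\prod_j(\zeta_j+1+\epsilon)^{-2}$ is positive on $\mathcal M$.

### A.3. A statistic for each exponential

For every large enough $T$, we construct probability densities $q_\tau$ on the space of records with two properties:

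(a) $q_\tau\le C(1+|\tau|)^{mT}$.

(b) Under $q_\tau$, the pair formed by $R(w)-R_\tau$ and the last $p$ samples of $w$ has a compactly supported law that does not depend on $\tau$.

Split a record as $w=(x,y)$, where $x$ contains the first $T_1$ samples. Let $y_\tau$ be the concatenation of $\sqrt{\tau_1}w_1,\dots,\sqrt{\tau_k}w_k$, each preceded by $p$ zeros, and followed by at least $2p$ zeros. The length needed for this defines $T_0$. Because of the gaps, $R(0,y_\tau)=R_\tau$.

For a small $\rho>0$, draw the coordinates of $y$ independently and uniformly. Those of the last $p$ samples are drawn from $[-\rho,\rho]$. The others are drawn within $\rho/(1+|\tau|)$ of the corresponding coordinates of $y_\tau$.

The last $p$ samples are more than $p$ steps away from every nonzero entry of $y_\tau$. Hence $|R(0,y)-R_\tau|\le C\rho$ uniformly in $\tau$. Moreover, $x$ interacts only with the first $p$ samples of $y$, which are $O(\rho)$. So

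$$R(x,y)-R_\tau=R(x,0)+E(x),$$

where $E$ is an affine map with coefficients $O(\rho)$.

Split the coordinates as $x=(x^a,x^b)$, so that $\partial R/\partial x^a$ is invertible at $w_0$. Apply the implicit function theorem, with the coefficients of $E$ among the parameters. For $\rho$ small and independent of $\tau$, the equation

$$R(x,y)-R_\tau=r$$

has a unique solution $x^a$ near $w_0^a$ whenever $|r-R(w_0)|\le\rho$ and $|x^b-w_0^b|\le\rho$. The Jacobian $\partial r/\partial x^a$ is invertible and uniformly bounded there.

Draw $r$ and $x^b$ uniformly from these balls, independently of each other and of $y$, and solve for $x^a$. The resulting record satisfies (b). Its density $q_\tau$ satisfies (a) by the change of variables formula, and is jointly measurable in $(\tau,w)$.

Now use $q_\tau(w)$ as a statistic. The difference $\Lambda_\theta(R(w))-J_\theta^T(w)$ depends only on $\theta$ and the last $p$ samples. By (3) and (b),

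$$\mathbb E_\theta q_\tau=\int p_\theta\,q_\tau\,dw=W_2(\theta)e^{-\Lambda_\theta(R_\tau)/2}, \tag{A.3}$$

where $W_2$ is positive, continuous and independent of $\tau$. By (a) and the inequality in (A.2),

$$(\mathbb E_\theta q_\tau^2)^{1/2}\le C(1+|\tau|)^{mT/2}e^{-M_\tau/4},\qquad\theta\in\mathcal M. \tag{A.4}$$

Define

$$\psi_h=\int_{\mathbb R_+^k}\omega(\tau)e^{M_\tau/4}q_\tau\,d\tau.$$

Minkowski's inequality, (A.1) and (A.4) show that this integral converges absolutely almost everywhere, and they give the second moment bound in (7). Equations (A.2) and (A.3) give the mean, with $W=W_1W_2$. A constant rescaling ensures $W\le1$.

Finally, replace $\psi_h$ by its conditional expectation given the report. By sufficiency, the result does not depend on $\theta$, and it still satisfies (7). □

## Appendix B. Proof of Theorem 2

Write $\mathcal M=\mathcal M_g$ and $f=F-g$. In Assumption 2, both signs are attained at interior points of $\mathcal C$. Moving toward these points from any nearby point of $\mathcal C$ raises or lowers $F$ at a rate bounded away from zero. By compactness and the intermediate value theorem,

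$$\operatorname{dist}(\theta,\mathcal M_{g'})\le C|F(\theta)-g'| \tag{B.1}$$

for $\theta\in\mathcal C$, whenever $F(\theta)$ and $g'$ are close to $g$.

Such a move keeps an interior point in the interior, so interior points of $\mathcal C$ are dense in $\mathcal M$. Consequently, every holomorphic $h$ that vanishes on $\mathcal M$ satisfies $\nabla h=v\nabla F$ on $\mathcal M$, for a continuous scalar function $v$.

### B.1. Proof of (i)

By compactness, finitely many functions $h_l$, holomorphic near $\mathcal K(\mathcal M)$ and vanishing on $\mathcal M$, have $\sum_l|v_l|^2>0$ on $\mathcal M$. Approximate $\bar v_l/\sum_j|v_j|^2$ uniformly on the real set $\mathcal M$ by polynomials $P_l$. Then $h=\sum_lP_lh_l$ vanishes on $\mathcal M$, and we can arrange that $|v-1|\le1/4$ there.

By (B.1) and Taylor's formula, for small $\rho$,

$$|h-f|\le|f|/2\quad\text{on }\ \mathcal M^\rho=\{\theta\in\mathcal C:|f(\theta)|\le\rho\}.$$

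Let $\mathcal U$ be a neighborhood of $\mathcal K(\mathcal M)$ on which $h$ is bounded and holomorphic. As $\rho\downarrow0$, the costs $J_{\mathcal M^\rho}$ increase pointwise to $J_{\mathcal M}$. So the compact sets $\mathcal K(\mathcal M^\rho)$ decrease to $\mathcal K(\mathcal M)$, and they lie in $\mathcal U$ for small $\rho$. Fix such a $\rho$ and apply Lemma 2 to $\mathcal M^\rho$.

If $|g^o-g|\le\rho$, the average of $\operatorname{Re}\psi_h$ has variance at most $C/N$. Its mean is zero when $g^o=g$, and has modulus at least $c|g^o-g|$ otherwise. A threshold of order $N^{-1/2}$ therefore separates these cases.

For the remaining alternatives, take a real polynomial $P$ within $\rho/4$ of $f$ on $\mathcal C$. Apply Lemma 2, for the set $\mathcal C$, to $P^2-\rho^2/4$. The resulting average has variance at most $C/N$. Its mean is at most $-c$ if $g^o=g$, and at least $c$ if $|g^o-g|\ge\rho$.

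Reject $g^o=g$ when the first average exceeds $C_1/\sqrt N$ in modulus, or when the second is positive. Chebyshev's inequality completes the proof, with $C_1$ and then $C_0$ chosen large. □

### B.2. Proof of (ii)

Let $\pi_0$ be a probability measure with support $\mathcal M$. Extend (3) to complex $\theta$, and write $p_\pi=\int p_\theta\,d\pi$ for mixtures.

*Step 1: the integral $\int|p_\theta|^2/p_{\pi_0}\,dw$ is locally bounded on $\mathcal D(\mathcal M)$.* Let $\theta$ range over a compact subset, on which $\sigma\ge2\epsilon>0$. Extend a record $w$ beyond time $T$ by the free response of the stable model $\xi=\operatorname{Re}\theta$. This gives $\tilde w\in\ell^2$ with $\mathcal A_\xi\tilde w=0$ after time $T$. Hence

$$2\operatorname{Re}J^T_\theta(w)-J^T_{\mathcal M}(w)\ge2\operatorname{Re}J_\theta(\tilde w)-J_{\mathcal M}(\tilde w)\ge2\epsilon|w|^2.$$

Balls of a fixed radius centered in $\mathcal M$ have $\pi_0$-mass bounded below. Integrating over a small ball around a minimizer of $J^T_\vartheta(w)$ gives

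$$p_{\pi_0}(w)\ge c\exp\big(-[J_{\mathcal M}^T(w)+\epsilon|w|^2]/2\big).$$

Thus $|p_\theta|^2/p_{\pi_0}\le Ce^{-\epsilon|w|^2/2}$, which proves the claim.

*Step 2: separation.* Fix $\theta_0\in\mathcal M$ and $0<\lambda<1$. Put

$$\pi=(1-\lambda)\delta_{\theta_0}+\lambda\pi_0,\qquad\delta_N=C_0/\sqrt N,\qquad\epsilon_N=1/\sqrt{20N}.$$

In the real Hilbert space $L^2(dw/p_\pi)$, consider the convex sets

$$\{\tfrac12p_\pi+\tfrac12p_\mu\}\qquad\text{and}\qquad\{p_{\mu'}\},$$

where $\mu$ and $\mu'$ range over probability measures on $\mathcal M$ and $\mathcal M_{g+\delta_N}$, respectively. By Step 1, both sets lie in this space for large $N$.

Suppose that two of their elements were closer than $\epsilon_N$. Since the first is at least $p_\pi/2$, their $\chi^2$ divergence would be at most $1/(10N)$. The total variation distance between their $N$-fold products would then be at most $\frac12(e^{1/10}-1)^{1/2}<\frac12$. These products are mixtures of the laws of fleets with values $g$ and $g+\delta_N$. This contradicts the assumption that $g$ is resolved.

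The two sets are therefore at distance at least $\epsilon_N$. The separation theorem gives $\psi_N$ with $\int\psi_N^2p_\pi\,dw=1$ such that the function $h_N(\theta)=\int\psi_N(p_\theta-p_\pi)\,dw$ satisfies

$$h_N(\theta')\ge\tfrac12h_N(\theta)+\epsilon_N,\qquad\theta\in\mathcal M,\quad\theta'\in\mathcal M_{g+\delta_N}. \tag{B.2}$$

Clearly $\int h_N\,d\pi=0$. By Step 1 and the Cauchy–Schwarz inequality, $h_N$ is holomorphic on $\mathcal D(\mathcal M)$ and locally bounded by $C\lambda^{-1/2}$. By Cauchy's estimates, so is its gradient. Here and below, $C$ does not depend on $\lambda$.

*Step 3: passage to the limit.* Let $a_N$ be the minimum of $h_N$ on $\mathcal M_{g+\delta_N}$. Averaging (B.2) with respect to $\pi$ gives $a_N\ge\epsilon_N$.

By (B.1), each $\theta\in\mathcal M$ is within $C\delta_N$ of $\mathcal M_{g+\delta_N}$. Let $b_N(\theta)$ be the maximum of $|\nabla h_N|$ within that distance of $\theta$. Then

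$$a_N-C\delta_Nb_N(\theta)\le h_N(\theta)\le2a_N,\qquad\theta\in\mathcal M. \tag{B.3}$$

Averaging the left inequality with respect to $\pi$ gives

$$\epsilon_N\le a_N\le C\delta_N\big(b_N(\theta_0)+C\lambda^{1/2}\big). \tag{B.4}$$

For fixed $\lambda$, (B.3) and (B.4) imply $h_N\to0$ on $\mathcal M$. By Montel's theorem, a subsequence converges locally uniformly on $\mathcal D(\mathcal M)$ to a holomorphic function $h$ that vanishes on $\mathcal M$.

The ratio $\epsilon_N/\delta_N$ is a constant independent of $\lambda$. Hence (B.4) gives $|\nabla h(\theta_0)|\ge c-C\lambda^{1/2}$, which is positive for small $\lambda$. □

## Appendix C. Proof of Theorem 4

### C.1. Moment bounds and proof of (i)

For a signed measure $\varsigma$ on $\mathcal C$, let

$$\|\varsigma\|^2=\sum_\alpha(2r_0)^{-2|\alpha|}\Big|\int\theta^\alpha d\varsigma\Big|^2.$$

By (7), the cost in Algorithm 2 has expectation at most $C/N$ at the measure $\mu$ in (11). The terms with $|\alpha|>\log N$ contribute at most $C\sum_{|\alpha|>\log N}4^{-|\alpha|}\le C/N$ to $\|\hat\mu-\mu\|^2$. Hence $\mathbb E\|\hat\mu-\mu\|^2\le C/N$.

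We work on the event $\|\hat\mu-\mu\|\le\varepsilon:=N^{-1/2}\log N$, whose probability tends to one uniformly. Let $\|h\|_*$ denote the supremum of $|h|$ on the closed polydisc of radius $3r_0$. For $h$ holomorphic near this polydisc, Cauchy's estimates give

$$\Big|\int h\,d(\hat\mu-\mu)\Big|\le C\varepsilon\|h\|_*. \tag{C.1}$$

In particular, $\hat\mu(\mathcal C)\ge c$ for large $N$.

We use the Bernstein–Walsh theorem in the following form (Siciak, 1962). For each complex neighborhood of $\mathcal C$ there are $C$ and $\kappa<1$ with this property: every holomorphic function bounded by one on that neighborhood is within $C\kappa^D$, on $\mathcal C$, of a polynomial $q$ of degree at most $D$. Since $\mathcal C$ has interior points, Chebyshev's growth bound for polynomials also gives $\|q\|_*\le C^{D+1}$.

Let $f$ be a component of $F-g^o$, and let $\delta$ be the same component of $\hat g-g^o$. Then $f=0$ on the support of $\mu$, and $f=\delta$ on the support of $\hat\mu$. Approximating $f$ and using (C.1) gives

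$$|\delta|\,\hat\mu(\mathcal C)\le C\kappa^D+C^{D+1}\varepsilon.$$

Taking $D$ to be a small multiple of $\log N$ proves (i). □

### C.2. An approximate defining function

Let $\mathbb B$ be the open polydisc of radius $4r_0$. Choose convex complex neighborhoods $\mathcal V'\Subset\mathcal V\Subset\mathcal U$ of $\mathcal C$. We require that $F_0$ and $F_1$ be holomorphic near $\overline{\mathcal V}$, and that $F_0$, $\Delta$ and $\nabla f'\nabla f$ have no zeros on $\overline{\mathcal V}$. In the rest of the proof, constants depend on $\eta$ only where indicated.

**Lemma 3.** *For all small $\eta>0$, all $L\ge L_0(\eta)$ and all $\theta_0\in\mathcal S$, there is a holomorphic function $h$ on $\mathbb B$ such that*

$$\|h\|_*\le e^{C\eta L},\qquad|h|\le e^{-L+C\eta L}\ \text{ on }\mathcal V'\cap\{f=0\},\qquad\nabla h(\theta_0)=\nabla f(\theta_0).$$

**Proof.** *Step 1: selecting finitely many branches.* Scale $\Delta$ so that $|\Delta|\le1$ on $\mathbb B$. Let $X$ be the universal cover of $\{\Delta\ne0\}$, with deck group $\Gamma$. By Assumption 3, $F_0$ and $F_1$ define holomorphic functions on $X$. Let $\iota:\overline{\mathcal V}\to X$ be a lift on which they take their original values.

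Put $Y=\{\theta\in\overline{\mathbb B}:|\Delta(\theta)|\ge e^{-3/\eta}\}$, which contains $\overline{\mathcal V}$ for small $\eta$. Lift a complete Riemannian metric from $\{\Delta\neq0\}$ to $X$. The distance to a base point is a proper function. Over a compact neighborhood of $Y$, it is uniformly Lipschitz in the local coordinates $\theta$. Mollifying it in these coordinates, at a small fixed radius, gives a smooth function $\ell\ge0$ that is proper over $Y$ and has bounded second derivatives there.

For $x\in X$ above $\theta\in Y$, define

$$\varphi(x)=\eta\log|\Delta(\theta)|+\eta\big(|\theta|^2-16dr_0^2\big)-\epsilon\,\ell(x)\le0.$$

For $\epsilon>0$ small enough, depending on $\eta$, this function is plurisubharmonic and satisfies $\varphi\ge-C\eta$ on $\iota(\mathcal V)$. The set $X_0=\{\varphi\ge-2\}$ is compact, contains $\iota(\mathcal V)$, and lies above $\{|\Delta|\ge e^{-2/\eta}\}$. The set $\Gamma_0$ of those $\gamma\in\Gamma$ for which $\gamma\iota(\mathcal V)$ meets $X_0$ is finite.

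*Step 2: a product that vanishes on these branches.* Let $P=F_1-g^oF_0$ on $X$, where $g^o$ now denotes the relevant component. Let $\Gamma_F$ be the subgroup of $\Gamma$ that leaves the meromorphic function $F_1/F_0$ unchanged. Set

$$\Pi=P\prod_{\gamma\in\Gamma_0\setminus\Gamma_F}P\circ\gamma^{-1}.$$

For $\gamma\in\Gamma_0$ and $\theta\in\mathcal V$, we have $|\Pi(\gamma\iota\theta)|\le C_\eta|f(\theta)|$. Indeed, if $\gamma\in\Gamma_F$, the first factor equals $F_0(\gamma\iota\theta)f(\theta)$. Otherwise, the factor indexed by $\gamma$ equals $F_0(\theta)f(\theta)$.

For $\gamma\notin\Gamma_F$ and $\theta\in\mathcal S$, the number $F_0(\theta)P(\gamma^{-1}\iota\theta)$ is a value of a function (12) that is not identically zero. It is nonzero because $\theta\notin\mathcal E$. By compactness, there is $\rho_\eta>0$ such that $|\Pi(\iota\theta)|\ge c_\eta|f(\theta)|$ within distance $\rho_\eta$ of $\mathcal S$.

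*Step 3: a plurisubharmonic weight.* For $\theta\in\mathbb B$, let

$$\Phi(\theta)=\max\Big\{-L,\ \max_{x\in X_0\text{ above }\theta}\big[L\varphi(x)+\log|\Pi(x)|\big]\Big\}.$$

For large $L$, points of $X_0$ with $\varphi\le-3/2$ contribute at most $-L$. So $\Phi$ is locally the maximum of finitely many plurisubharmonic functions, and is itself plurisubharmonic. By Steps 1 and 2,

$$\Phi\le C_\eta\ \text{ on }\mathbb B,\qquad e^\Phi\le C_\eta\max(|f|,e^{-L})\ \text{ on }\mathcal V, \tag{C.2}$$

$$e^\Phi\ge c_\eta e^{-C\eta L}\max(|f|,e^{-L})\quad\text{within }\rho_\eta\text{ of }\mathcal S. \tag{C.3}$$

*Step 4: solving a $\bar\partial$ equation.* We use Hörmander (1990, Theorem 4.4.2). For every plurisubharmonic $\Psi$ on $\mathbb B$ and every $\bar\partial$-closed $(0,1)$-form $\varpi$ with $\int|\varpi|^2e^{-\Psi}<\infty$, the equation $\bar\partial s=\varpi$ has a solution with

$$\int_{\mathbb B}|s|^2e^{-\Psi}\le C\int_{\mathbb B}|\varpi|^2e^{-\Psi},$$

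where $C$ depends only on $\mathbb B$.

Let $\chi$ be a translate of a fixed smooth cutoff, equal to one near $\theta_0$ and supported within $\rho_\eta$ of it. Take

$$\varpi=f\,\bar\partial\chi,\qquad\Psi=4\Phi+(2d+2)\log|\theta-\theta_0|,\qquad h=\chi f-s.$$

Then $h$ is holomorphic. Using $f$ as a local coordinate, the integral of $|f|^2\max(|f|,e^{-L})^{-4}$ over $\mathcal V$ is at most $CL$. The form $\varpi$ is supported away from $\theta_0$. So (C.3) gives, for large $L$,

$$\int_{\mathbb B}|h|^2e^{-4\Phi}\le e^{C\eta L}. \tag{C.4}$$

Near $\theta_0$, the function $s$ is holomorphic and $|s|^2|\theta-\theta_0|^{-2d-2}$ is integrable. Hence $s$ and its gradient vanish at $\theta_0$, and $\nabla h(\theta_0)=\nabla f(\theta_0)$.

The bound on $\|h\|_*$ follows from (C.2), (C.4) and the mean value inequality.

Finally, at a point of $\mathcal V'\cap\{f=0\}$, use local coordinates of which $f$ is the first. Average $|h|^2$ over a polydisc of radius $e^{-L}$ in that coordinate and of fixed radius in the others. This polydisc has volume of order $e^{-2L}$, and $e^{4\Phi}\le C_\eta e^{-4L}$ on it. Thus $|h|^2\le C_\eta e^{-2L+C\eta L}$ at the point. For large $L$, the factor $C_\eta$ is absorbed in $e^{C\eta L}$. □

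### C.3. Proof of (ii)

Take $L=\log N$. For $h$ as in Lemma 3, put

$$v=\frac{\nabla f'\nabla h}{\nabla f'\nabla f},$$

so that $v(\theta_0)=1$. Choose $B=C\eta L$, independently of $\theta_0$, such that $e^B$ dominates the factors $e^{C\eta L}$ in Lemma 3 and bounds $|v|$ and $|\nabla v|$ on $\mathcal V'$.

We now select $\theta_0$. The set $\mathcal S$ is covered by $Ce^{2dB}$ real balls of radius $e^{-2B}$ centered in $\mathcal S$, and $\mu(\mathcal S)\ge\beta\min W$. Let $\theta_0$ be the center of a ball of mass at least $ce^{-2dB}$. On this ball $|v|\ge1/2$ for large $N$, so

$$\int|v|^2d\mu\ge ce^{-2dB}.$$

By the Bernstein–Walsh theorem, some polynomial $q$ with $\|q\|_*\le e^{CB}$ is within $e^{-(2d+2)B}$ of $v$ on $\mathcal C$. Let $\bar q$ have the conjugate coefficients. On $\mathcal C$, the functions $|v|^2$, $q\bar q$ and $v\bar q$ differ by at most $3e^{-(2d+1)B}$. Applying (C.1) to $q\bar q$ gives, for small $\eta$ and large $N$,

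$$\Big|\int v\bar q\,d\hat\mu\Big|\ge ce^{-2dB}. \tag{C.5}$$

On the support of $\hat\mu$ we have $f=\delta$, and $|\delta|\le N^{-\nu}$ by C.1. Following the real vector field $\nabla f/|\nabla f|^2$ for time $-\delta$ leads to $\mathcal V'\cap\{f=0\}$. The derivative of $h$ along this field is $v$. Lemma 3 therefore gives

$$|h-\delta v|\le Ce^B(\delta^2+N^{-1})\quad\text{on the support of }\hat\mu. \tag{C.6}$$

On the support of $\mu$ we have $|h|\le e^B/N$. Applying (C.1) to $h\bar q$ gives $|\int h\bar q\,d\hat\mu|\le e^{CB}\varepsilon$. Together with (C.5) and (C.6), this yields

$$|\delta|\le N^{C\eta}(\varepsilon+\delta^2).$$

If $C\eta<\nu$, the quadratic term is absorbed for large $N$. Hence $|\delta|\le2N^{-1/2+C\eta}\log N$. Since $\eta$ is arbitrarily small and the argument applies to each component of $F$, the proof is complete. □
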